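# A Logarithmic Lower Bound for Spectral Embedding with Invariant Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** A known symmetry is often removed from a dataset by passing to smooth invariant features, such as the Gram matrix or the bispectrum, before computing a spectral embedding. Vigder et al. proved a polynomial pointwise rate for the resulting graph Laplacian when the group acts freely and the features embed the quotient. They left open spectral convergence and non-free actions. We show that no polynomial rate survives both extensions. If the quotient is an orbifold whose singular set has $\ell$ components, then every faithful $C^2$ feature map traps the random walk there and creates $\ell-1$ spurious vanishing eigenvalues. For nondegenerate features at isolated singular points, we determine the limiting spectrum and its first correction. If there are at least two singular points and one has order two, the eigenvalue error at the best bandwidth is of exact order $1/\log n$. This already happens for the Gram matrix of a chain molecule under a free action of $\mathrm{SO}(3)$. There, the invariant features kernel needs exponentially many samples, while the minimum kernel needs polynomially many.

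## 1 Introduction

Spectral embedding describes a dataset through the lowest eigenvalues and eigenvectors of a graph Laplacian. Many observations are meaningful only up to a compact group $G$. Examples are molecules in unknown orientations and cryo-EM images with unknown in-plane rotations. The affinity between two observations should then depend only on their orbits.

Vigder, Hoyos, Thong, Andén, Kileel and Moscovich [1] analyze three such affinities, obtained by minimizing over $G$, integrating over $G$, or applying an invariant feature map $\phi$. For $n$ samples from a manifold $\mathcal M$ and bandwidth $\varepsilon$, they prove pointwise convergence with error

$$O(\varepsilon)+O_P\big(n^{-1/2}\varepsilon^{-1/2-q/4}\big),\qquad q=\dim\mathcal M-\dim G. \tag{1}$$

The action must be free, and $\phi$ must induce a diffeomorphism of $\mathcal M/G$ onto its image. Their first two open problems are spectral convergence and non-free actions, the latter motivated by symmetric molecules.

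Invariant features are attractive because they need no search or quadrature over $G$ for each pair of points. Symmetric observations seem harmless for them: such observations have probability zero, and the local estimate (1) remains valid everywhere else. We therefore ask: *can a null set of symmetric observations destroy the polynomial rate for the spectrum?*

It can, for the following reason. At a symmetric observation, a smooth invariant map has zero derivative in the directions that break the symmetry. The features pile up there with an unbounded density $p$. The stationary measure of the random walk has density close to a multiple of $p^2$, and for finite stabilizers $p^2$ is never integrable.

### 1.1 Our Contributions

Let $\hat\lambda_0\le\hat\lambda_1\le\cdots$ be the eigenvalues of the rescaled graph Laplacian of [1]. Theorem 3.6 shows that $\ell$ singular components force $\hat\lambda_{\ell-1}\to0$, whatever the number or degree of the features. An eigengap criterion then reports clusters in connected data.

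Our main result (Theorem 3.7) treats nondegenerate features at isolated singular points. It gives

$$\hat\lambda_k\approx\frac{\alpha_k}{\log(1/\varepsilon)}\quad(k<\ell),\qquad \hat\lambda_{\ell-1+j}\approx\nu_j+\frac{\beta_j}{\log(1/\varepsilon)},$$

with explicit coefficients. Here the $\nu_j$ are the eigenvalues of the operator of [1] with *absorption* at the singular points.

Theorem 3.8 shows that no bandwidth, even one chosen after seeing the data, beats the error $1/\log n$. The embedding coordinates also converge logarithmically (Corollary 3.9). Corollary 3.10 gives an exponential separation between two of the kernels of [1] on the same data.

### 1.2 Related Work

**Convergence of graph Laplacians.** Pointwise limits were obtained in [2, 3]. Polynomial spectral rates on smooth manifolds appear in [4–7], and [7] proves a minimax lower bound of order $n^{-2/(q+4)}$ for eigenpairs. Singular geometries are studied pointwise in [8, 9] and spectrally in [10]. Divol [11] controls the sampling error at a fixed bandwidth on general metric measure spaces, using a density-normalized kernel. Our obstruction is a bias caused by a density that is not square integrable, which these results do not address.

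**Symmetry-aware methods.** The dimension gain in (1) was proved for group averaging in [12], and an analogous gain for kernel regression in [13]. Closest to our mechanism is the theorem of Cahill, Iverson and Mixon [14] that differentiability obstructs a lower Lipschitz bound for invariant maps at symmetric points. We start from the same vanishing derivative and determine its effect on the spectrum.

**Techniques.** The logarithm in the pair correlation of the arcsine law goes back to Grassberger and Procaccia [15]. Small eigenvalues of the form capacity over mass are familiar from metastability [16], and our continuum model resembles a membrane with concentrated masses [17]. We compare graph and continuum by restriction and interpolation, as in [4–6], and use the IMS localization device [18].

## 2 Background on Spectral Embedding

Let a compact Lie group $G$ act orthogonally on $\mathbb R^D$. Let $\mathcal M$ be an invariant, connected, compact, smooth submanifold without boundary. We assume that all stabilizers on $\mathcal M$ are finite, that at least one is trivial, and that $q\ge1$. The samples $x_1,\dots,x_n$ are i.i.d. with a smooth positive density on $\mathcal M$.

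Write $\mathcal N=\mathcal M/G$, and let $\Sigma\subset\mathcal N$ be the set of orbits with nontrivial stabilizer. We use the following consequences of the slice and principal orbit theorems [19].

- The set $\mathcal N\setminus\Sigma$ is a connected $q$-manifold of full measure.
- Each point of $\mathcal N$ has a chart $B/\Gamma$, where $B\subset\mathbb R^q$ is a ball and $\Gamma\subset\mathrm O(q)$ is the stabilizer.
- In this chart, invariant functions become $\Gamma$-invariant functions of the same smoothness. The sampling law is the image of $\rho(u)\,du$ for a smooth, positive, $\Gamma$-invariant $\rho$.

Given an invariant map $\phi\colon\mathcal M\to\mathbb R^E$, put $y_i=\phi(x_i)$. Let $\mu$ be the law of $y_i$ and $\mu_n$ the empirical measure. As in [1], the weights are $W_{ij}=e^{-|y_i-y_j|^2/\varepsilon}$ for all $i,j$, including $i=j$, and

$$(L_{RW}f)_i=\frac{\sum_jW_{ij}(f_i-f_j)}{\sum_jW_{ij}}.$$

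We abbreviate

$$h=\sqrt\varepsilon,\qquad \Lambda=\log(1/\varepsilon),\qquad N=nh^q,\qquad k_s(y,z)=(\pi s)^{-q/2}e^{-|y-z|^2/s},$$

and set $p_s(y)=\int k_s(y,z)\,d\mu(z)$ and $\hat p_s(y)=\int k_s(y,z)\,d\mu_n(z)$. The eigenpairs $(\hat\lambda_k,\varphi_k)$, $k\ge0$, of $\frac4\varepsilon L_{RW}$ are given by the min–max principle for $\mathcal E_n/\mathcal B_n$, where

$$\mathcal E_n(f)=\frac{2}{\varepsilon n^2}\sum_{i,j}k_\varepsilon(y_i,y_j)(f_i-f_j)^2,\qquad \mathcal B_n(f)=\frac1n\sum_i\hat p_\varepsilon(y_i)f_i^2. \tag{2}$$

The stationary distribution of the walk gives a set $A$ the mass $\mathcal B_n(\mathbf 1_A)/\mathcal B_n(1)$.

Constants $c,C>0$ may depend on the model and on the eigenvalue index, but not on $n$ or $\varepsilon$. *With high probability* means with probability tending to one as $n\to\infty$. We need one concentration result.

**Theorem 2.1** (Vapnik–Chervonenkis; see [20, Theorem 5.1]). *With probability at least $1-1/n$, every $A\subset\mathbb R^E$ that is a ball, or the intersection of a ball and a half-space, satisfies*

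$$|\mu_n(A)-\mu(A)|\le C\Big(\sqrt{\mu(A)\tfrac{\log n}{n}}+\tfrac{\log n}{n}\Big).$$

## 3 Setting and Main Results

We first describe the feature maps (Section 3.1) and state the general obstruction (Section 3.2). We then give the exact rate (Section 3.3) and specialize to the Gram matrix (Section 3.4).

### 3.1 Invariant Feature Maps

**Definition 3.1.** An invariant map $\phi$ is **faithful** if the induced map $\bar\phi$ is injective on $\mathcal N$ and is an immersion on $\mathcal N\setminus\Sigma$.

For free actions this is the hypothesis of [1]. For faithful $\phi$, put $Y=\phi(\mathcal M)$ and $Y^\circ=\bar\phi(\mathcal N\setminus\Sigma)$. Write $d\mu=p\,dV$, where $dV$ is the Riemannian volume of $Y^\circ\subset\mathbb R^E$.

Suppose that $\Sigma=\{s_1,\dots,s_\ell\}$ is finite, with stabilizers of orders $m_1,\dots,m_\ell$. If $m_a=2$, then $\Gamma=\{\pm I\}$, whose polynomial invariants are generated by $H(u)=uu^\top$. If $q=2$ and $m_a\ge3$, then $\Gamma$ consists of rotations of $\mathbb C$, with generators $H(u)=(|u|^2,u^{m_a})$.

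**Definition 3.2.** A smooth faithful map $\phi$ is **nondegenerate** if $\Sigma$ is finite and nonempty, each of its points is of one of these two types, and $|\phi(u)-\phi(v)|\ge c|H(u)-H(v)|$ near the origin of each singular chart.

Schwarz's theorem [21] says that a smooth invariant function of a compact linear group is a smooth function of any set of generators of the invariant polynomials. The reverse inequality in Definition 3.2 is therefore automatic, so nondegenerate features separate orbits as well as smoothness permits. We have $|uu^\top-vv^\top|\asymp|u-v||u+v|$ and $|u^m-v^m|=\prod_{\gamma\in\Gamma}|u-\gamma v|$. In both cases, with $m=m_a$,

$$|\phi(u)-\phi(v)|\asymp\big||u|^2-|v|^2\big|+(|u|+|v|)^{m-1}\min_{\gamma\in\Gamma}|u-\gamma v|. \tag{3}$$

**Proposition 3.3.** *If the components of $\phi$ generate the $G$-invariant polynomials on $\mathbb R^D$, then $\phi$ is faithful. It is nondegenerate whenever $\Sigma$ is as in Definition 3.2.*

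*Proof.* A smooth, compactly supported, $\Gamma$-invariant function in a chart defines a smooth invariant function on $\mathcal M$. Extend it to $\mathbb R^D$ and average over $G$. By Schwarz's theorem it is a smooth function of $\phi$. Applied to bump functions, this gives injectivity. Applied to cut-off local coordinates, it gives the immersion property. Applied to a cut-off of $H$, it gives nondegeneracy. ∎

**Example 3.4** (Chain molecules). Let the rows of $X\in\mathbb R^{(q+2)\times3}$ be unit bond vectors, with a fixed angle in $(0,\pi)$ between consecutive bonds. These matrices form a manifold $\mathcal M\cong\mathrm{SO}(3)\times\mathbb T^q$, parametrized by an orientation and $q$ torsion angles. The group $\mathrm{SO}(3)$ acts freely.

The Gram matrix $\phi(X)=XX^\top$ is the feature map used for $\mathrm{SO}(3)$ in [1]. Its entries generate the invariants of the larger group $\mathrm O(3)$. The singular orbits of $\mathrm O(3)$ are the planar conformations, whose torsion angles all lie in $\{0,\pi\}$. Hence $\phi$ is nondegenerate for $\mathrm O(3)$, with $\ell=2^q$ and all $m_a=2$. The graph depends only on $\phi$, so our results apply whichever of the two groups one intends to remove.

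**Example 3.5** (Symmetric molecules in cryo-EM). Suppose that the projection images of a molecule with finite rotation group $\Gamma_0\neq\{I\}$ form an embedded copy of $\Gamma_0\backslash\mathrm{SO}(3)$. Modulo in-plane rotations, $\mathcal N=\mathbb S^2/\Gamma_0$. The singular points have orders $(m,m)$ for cyclic $\Gamma_0$. Otherwise the orders are $(2,2,m)$, $(2,3,3)$, $(2,3,4)$ or $(2,3,5)$. Theorem 3.6 below covers all of these groups, and Theorem 3.8 covers all but the cyclic groups with $m\ge3$.

### 3.2 Trapping for Every Smooth Feature Map

The first result does not require the singularities to be isolated.

**Theorem 3.6.** *Let $\Sigma$ have $\ell\ge1$ connected components, and let $\phi$ be any faithful map of class $C^2$. As $n\to\infty$ and $\varepsilon\to0$,*

$$\hat\lambda_{\ell-1}=O_P(1/\Lambda).$$

*If also $N\ge1$, then every compact subset of $Y^\circ$ has stationary mass $O_P(1/\Lambda)$.*

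Theorem 3.6 is proved in Section 4.

### 3.3 The Limiting Spectrum and the Exact Rate

Let $\phi$ be nondegenerate. Identify $s_a$ with its image in $Y$, and fix small disjoint chart neighborhoods $U_a$ of these points. The limit operator of [1] and its quadratic form are

$$\mathcal Df=-p^{-2}\operatorname{div}(p^2\nabla f),\qquad \mathcal E(f)=\int_{Y^\circ}|\nabla f|^2\,d\omega,\qquad d\omega=p^2\,dV. \tag{4}$$

Let $\mathcal H_0$ be the completion of $C_c^\infty(Y^\circ)$ in the norm $\mathcal E^{1/2}$. It embeds compactly in $L^2(\omega)$ by Lemma 5.2. Thus $\mathcal D$ has absorbing eigenvalues $0<\nu_1\le\nu_2\le\cdots$, with eigenfunctions $\psi_j\in\mathcal H_0$ that are orthonormal in $L^2(\omega)$. Since $Y^\circ$ is connected, $\nu_1$ is simple and we may take $\psi_1>0$.

Choose smooth functions $\chi_a$ supported in $U_a$ and equal to $1$ near $s_a$. Let $e_a$ minimize $\mathcal E$ on $\chi_a+\mathcal H_0$. Then $e_a$ is $\mathcal E$-orthogonal to $\mathcal H_0$, so $\mathcal De_a=0$. Truncation and the maximum principle give $0<e_a\le1$. Define

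$$\kappa_a=\lim_{r\to0}\frac{\omega(U_a\setminus B(s_a,r))}{2\log(1/r)}.$$

By Lemma 5.1, $\kappa_a$ is finite and positive if $m_a=2$, and is $+\infty$ otherwise. Let $\alpha_0\le\dots\le\alpha_{\ell-1}$ be the eigenvalues of the matrix $\big(\mathcal E(e_a,e_b)/\sqrt{\kappa_a\kappa_b}\big)_{a,b}$, with $1/\infty=0$. Finally, put

$$\beta_j=\nu_j\sum_{a:\,m_a=2}\frac1{\kappa_a}\Big(\int e_a\psi_j\,d\omega\Big)^2 .$$

These integrals converge (Appendix B), and $\beta_1>0$ as soon as some $m_a=2$.

**Theorem 3.7** (Main result). *Let $\phi$ be nondegenerate. Let $n\to\infty$ and $\varepsilon\to0$ with $N\ge(\log n)^5$. For each fixed $j\ge1$, with high probability,*

$$\hat\lambda_k=\frac{\alpha_k}{\Lambda}+O(\Lambda^{-2})\quad(0\le k<\ell),\qquad \hat\lambda_{\ell-1+j}=\nu_j+O(\Lambda^{-1}). \tag{5}$$

*If $\nu_j$ is simple, then moreover*

$$\hat\lambda_{\ell-1+j}=\nu_j+\frac{\beta_j}{\Lambda}+O(\Lambda^{-2}). \tag{6}$$

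Theorem 3.7 is proved in Section 5. The limiting spectrum is thus $(\lambda_k)_{k\ge0}=(0,\dots,0,\nu_1,\nu_2,\dots)$, with $\ell$ zeros. One might hope to reduce the bias by taking $\varepsilon$ smaller than the theorem allows. The next result rules this out.

**Theorem 3.8** (Lower bound over all bandwidths). *Let $\phi$ be nondegenerate, with $\ell\ge2$ and some $m_a=2$. With high probability,*

$$\frac{c}{\log n}\le\inf_{\varepsilon>0}\ \max_{k\le\ell}|\hat\lambda_k-\lambda_k|\le\frac{C}{\log n}.$$

Accuracy $\eta$ therefore takes $\exp(\Theta(1/\eta))$ samples. The embedding itself is also affected, even after its best affine correction.

**Corollary 3.9** (Eigenvectors). *Let $\phi$ be nondegenerate with some $m_a=2$. If $\varepsilon\to0$ and $n\varepsilon^{1+q/2}\ge(\log n)^5$, then with high probability*

$$\min_{b,b'\in\mathbb R}\|b\varphi_\ell+b'-\psi_1\|_{L^2(\mu_n)}\asymp\frac1\Lambda .$$

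Up to logarithmic factors, this is the whole range of bandwidths in which (1) tends to zero.

### 3.4 Special Case of the Gram Matrix

**Corollary 3.10** (Exponential separation). *Consider the free action of $\mathrm{SO}(3)$ in Example 3.4. The following hold with high probability.*

1. *With the Gram matrix kernel, $\max_{k\le2^q}|\hat\lambda_k-\lambda_k|\ge c/\log n$ for every bandwidth.*
2. *With the minimum kernel $\exp(-\min_{R\in\mathrm{SO}(3)}\|X-X'R^\top\|^2/\varepsilon)$ and $\varepsilon=n^{-1/q}$, each fixed eigenvalue is within $n^{-c}$ of the corresponding eigenvalue of its limit operator.*

Theorem 3.8 and both corollaries are proved in Section 6.

**Example 3.11.** Take three bonds with right bond angles and a uniformly distributed torsion angle $\vartheta$. Two entries of the Gram matrix vary, and $Y$ is a segment with coordinate $y=\sqrt2\cos\vartheta$. Hence $p(y)^2=\pi^{-2}(2-y^2)^{-1}$, and

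$$\kappa_1=\kappa_2=\frac1{4\sqrt2\,\pi^2},\qquad \mathcal E(e_1)=\Big(\int p^{-2}\,dy\Big)^{-1}=\frac3{8\sqrt2\,\pi^2}.$$

Since $e_2=1-e_1$, we have $\alpha_1=2\mathcal E(e_1)/\kappa_1=3$. The spectral gap therefore closes as

$$\hat\lambda_1=\frac{3}{\log(1/\varepsilon)}+O\big(\log^{-2}(1/\varepsilon)\big).$$

**Remark 3.12.** In Theorem 3.6, $C^2$ cannot be replaced by $C^{1,\sigma}$ for any $0<\sigma<1$. In Example 3.11, use the faithful $C^{1,\sigma}$ feature $\int_0^{|\vartheta|}(\sin x)^\sigma dx$, where $|\vartheta|\le\pi$. Then $\int p^2\,dV=\pi^{-2}\int_0^\pi(\sin x)^{-\sigma}dx<\infty$, so Young's inequality gives $\mathbb E\,\mathcal B_n(1)\le C$ when $N\ge1$. Now cut an interval $A\subset Y^\circ$ into pieces of length at most $h$ and count the pairs within each piece. This gives $\mathcal B_n(\mathbf 1_A)\ge c$ with high probability, so the stationary mass of $A$ does not vanish.

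## 4 Proof of Theorem 3.6

Choose Lipschitz functions $\chi_1,\dots,\chi_\ell\colon\mathbb R^E\to[0,1]$ with disjoint supports, where $\chi_a=1$ near the image of the $a$-th component of $\Sigma$. We show that they have large mass and bounded energy.

**Step 1.** We claim that $\mathcal B_n(\chi_a)\ge c\Lambda$ with high probability. If $n\le h^{-q/2}$, the diagonal terms alone give $\mathcal B_n(\chi_a)\ge c/N\ge ch^{-q/2}$, by the law of large numbers. Assume then that $n>h^{-q/2}$.

Take a chart $B/\Gamma$ centered in the $a$-th component, small enough that $\chi_a\circ\phi=1$ on it. Lift each sample in the chart to a uniformly chosen preimage in $B$. Fix $\gamma\in\Gamma\setminus\{I\}$, and write $u=(v,w)$ with $v\in\ker(\gamma-I)$ and $w\in\operatorname{im}(\gamma-I)$. Let $k\ge1$ be the dimension of the second space. Invariance gives $D\phi(v,0)(\gamma-I)=0$, so $|\partial_w\phi(v,w)|\le C|w|$.

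For a small fixed $r_0$ and dyadic $r\in[h^{1/4},r_0]$, consider the disjoint shells

$$A_r=\{|v|\le r_0,\ r/2<|w|\le r\}.$$

Partition $A_r$ by boxes with side $h$ in $v$ and side $h/r$ in $w$. There are at most $Cr^{2k}h^{-q}$ pieces, and the image of each has diameter at most $Ch$.

By Chebyshev's inequality, every $A_r$ contains at least $cnr^k$ lifted samples, except with probability at most $\sum_rC/(nr^k)\le Ch^{q/4}$. By Cauchy–Schwarz, the number of ordered pairs that share a piece of $A_r$ is then at least

$$\frac{(cnr^k)^2}{Cr^{2k}h^{-q}}=c'n^2h^q .$$

Each shell thus contributes at least a constant to $\mathcal B_n(\chi_a)$. There are at least $c\Lambda$ shells, which proves the claim.

**Step 2.** For $y$ in a compact subset of $Y^\circ$, faithfulness gives $\mu(B(y,r))\le Cr^q$ for all $r>0$. For $y$ sufficiently near $\bar\phi(\Sigma)$, we have $\chi_a(z)=\chi_a(y)$ unless $|z-y|\ge c$. Together these give $\mathbb E\,\mathcal E_n(\chi_a)\le C$. The first also gives $\mathbb E\,\mathcal B_n(\mathbf 1_A)\le C(1+1/N)$ for compact $A\subset Y^\circ$.

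The $\chi_a$ are $\mathcal B_n$-orthogonal. By Markov's inequality, $\mathcal E_n/\mathcal B_n=O_P(1/\Lambda)$ uniformly on their span, which proves the first assertion. The second follows from $\mathcal B_n(1)\ge\mathcal B_n(\chi_1)\ge c\Lambda$. ∎

## 5 Proof of Theorem 3.7

We first analyze a continuum model in which each singular point carries a large finite mass. We then compare the graph with this model from both sides, with relative error $O(\Lambda^{-2})$. Throughout, $\varepsilon$ is sufficiently small.

### 5.1 The Continuum Model

Write $U_a=\{|u|^2<t_0\}$ in its chart, with (3) valid on a larger ball. Let $t$ be a smooth function on $Y^\circ$ that equals $|u|^2$ on each $U_a$ and is at least $t_0$ elsewhere. By (3), $t$ is Lipschitz for the Euclidean distance on $Y$, and $t\asymp|y-s_a|$ on $U_a$. Put $\varrho=t^{m_a-1}$ on $U_a$ and $\varrho=1$ elsewhere.

The next lemma, proved in Appendix A, shows that $Y$ is regular at scale $\varrho$.

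**Lemma 5.1** (Local geometry). *Let $y\in Y^\circ$ and $0<s\le1$.*

*(i) We have $p_s(y)\asymp s^{-q/2}\mu(B(y,\sqrt s))$. Outside $\bigcup_aU_a$ we have $p\asymp p_s\asymp1$. On $U_a$, with $m=m_a$,*

$$p\asymp t^{1-(q+m)/2},\qquad p_s\asymp\frac{(t+\sqrt s)^{1-q/2}}{t^{m/2}+\sqrt s}. \tag{7}$$

*In particular, $c\le p_s\le C\min(p,s^{-q/4})$ and $p_{2s}\asymp p_s$.*

*(ii) There is a parametrization $\Psi$, defined on the ball of radius $c\varrho(y)$ in $T_yY^\circ$, whose image contains $Y\cap B(y,c'\varrho(y))$. It satisfies $\Psi(0)=y$, $D\Psi(0)=\mathrm{id}$ and, for $k\ge1$,*

$$|D^k\Psi|\le C_k\varrho(y)^{1-k},\qquad|D^k\log(p\circ\Psi)|\le C_k\varrho(y)^{-k}.$$

*(iii) For every unit tangent vector $\theta$ at $y$, both $p_s(y)$ and $\frac2s\int k_s(y,z)\langle z-y,\theta\rangle^2d\mu(z)$ equal*

$$p(y)\big(1+O(\sqrt s/\varrho(y))\big). \tag{8}$$

*(iv) If $m_a=2$, then $0<\kappa_a<\infty$ and $\omega(U_a\cap\{t>r\})=2\kappa_a\log(1/r)+O(1)$ as $r\to0$.*

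Put $d\omega_\varepsilon=p_\varepsilon\,d\mu$. In the coordinates $u=\sqrt t\,\theta$, $\theta\in\mathbb S^{q-1}$, we have $d\mu\asymp t^{q/2-1}dt\,d\theta$. Hence

$$d\omega\asymp\frac{dt\,d\theta}{t^{m/2}},\qquad d\omega_\varepsilon\le C\,\frac{dt\,d\theta}{t^{m/2}+h}, \tag{9}$$

and the second bound is two-sided where $t\ge h$. By (3), the rays $t\mapsto\phi(\sqrt t\,\theta)$ have bounded speed.

For a positive nonincreasing weight $w$ and a Lipschitz function $g$,

$$\int_0^{t_0}\frac{(g(t)-g(0))^2}{t^2}\,w\,dt\le4\int_0^{t_0}g'(t)^2\,w\,dt. \tag{10}$$

Indeed, $|g(t)-g(0)|\sqrt{w(t)}\le\int_0^t|g'|\sqrt w$, and the classical Hardy inequality applies.

Fix also a connected smooth domain $\Omega$, relatively compact in $Y^\circ$, that contains $Y\setminus\bigcup_aU_a$ and meets every $U_a$. For each $a$, the Poincaré inequality gives

$$\int_\Omega g^2\,d\mu\le C\int_\Omega|\nabla g|^2\,d\mu+C\int_{\Omega\cap U_a}g^2\,d\mu. \tag{11}$$

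Let $\mathcal S=\operatorname{span}(e_1,\dots,e_\ell)$ and $\mathcal H=\mathcal S\oplus\mathcal H_0$. For $f\in\mathcal H$, write $f(s_a)$ for the coefficient of $e_a$.

**Lemma 5.2.** *For $f\in\mathcal H$ and $g\in\mathcal H_0$,*

$$\int_{U_a}\frac{(f-f(s_a))^2}{t^2}\,d\omega\le C\mathcal E(f),\qquad\int_{Y^\circ}\frac{g^2}{t^2}\,d\omega\le C\mathcal E(g). \tag{12}$$

*The embedding $\mathcal H_0\subset L^2(\omega)$ is compact.*

*Proof.* For smooth functions that are constant near each $s_a$, apply (10) along rays with $w=t^{-m/2}$. This gives the first bound, and (11) then gives the second. Both extend by density. The second implies $\int_{t<r}g^2d\omega\le Cr^2\mathcal E(g)$, so compactness follows from Rellich's theorem. ∎

Call a weight $\tilde p$ **admissible** if $\tilde p\asymp p_\varepsilon$ and $|\tilde p/p-1|\le Ch/\varrho$. For example, $p_\varepsilon$ is admissible. Put $\mathcal B(f)=\int f^2\tilde p\,d\mu$, and let $\Pi$ be the $\mathcal B$-orthogonal projection onto $\mathcal S$. Write $\|\cdot\|$ for the $L^2(\mu)$ norm, and let $\mathcal F_J=\mathcal S\oplus\operatorname{span}(\psi_1,\dots,\psi_J)$. The following lemma is proved in Appendix B.

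**Lemma 5.3** (Spectrum of the model). *For admissible $\tilde p$, the min–max values of $\mathcal E/\mathcal B$ on $\mathcal H$ satisfy (5) and (6). So do its $\ell+J$ min–max values on $\mathcal F_J$. Moreover, for $e\in\mathcal S$ and $g\in\mathcal H_0$,*

$$\mathcal E(e)+\|e\|^2\le\frac C\Lambda\mathcal B(e),\qquad\mathcal B(\Pi g)\le\frac C\Lambda\mathcal E(g),\qquad\mathcal B(g)=\int g^2d\omega+O(h^c)\,\mathcal E(g). \tag{13}$$

### 5.2 Flattening Near the Singular Points

Let $\tau=h^\delta$, where $\delta>0$ is a small constant. We require in particular that $\varrho\ge h^{1/8}$ on $Y_\tau=\{t\ge\tau^2\}$. Let $\Theta\in[0,\pi/2]$ be a fixed smooth function of $\log t/\log\tau$ that equals $0$ for $t\le\tau^2$ and $\pi/2$ for $t\ge\tau$. Then $|\nabla\Theta|\le C/(t\Lambda)$.

Given a function $F$ with values $F(s_a)$, define

$$F^\flat=F(s_a)+(F-F(s_a))\sin\Theta\ \text{ on }U_a,\qquad F^\flat=F\ \text{ elsewhere}.$$

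Cauchy–Schwarz gives $|\nabla(g\sin\Theta)|^2\le|\nabla g|^2+g^2|\nabla\Theta|^2$. Also, $\omega\asymp\omega_\varepsilon$ on $Y_\tau$. With $\mathcal R(F)=\sum_a\int_{U_a}(F-F(s_a))^2t^{-2}d\omega_\varepsilon$, it follows that

$$\mathcal E(F^\flat)\le\int_{Y_\tau}|\nabla F|^2d\omega+\frac{C}{\Lambda^2}\mathcal R(F),\qquad\mathcal B(F-F^\flat)\le C\tau^2\mathcal R(F). \tag{14}$$

For $f\in\mathcal H$, Lemma 5.2 gives $\mathcal R(f)\le C\mathcal E(f)$.

### 5.3 Upper Bounds by Restriction

Fix $J$ and take $\tilde p=p_\varepsilon$. For later use, assume only that $N\ge1/\log n$. This implies $1/N\le C\Lambda$, because $\log n\le q\Lambda/2$ when $N\le1$.

We claim that, with probability at least $1-Ch^c$, all $f\in\mathcal F_J$ satisfy

$$\mathcal E_n(f^\flat)\le(1+C\Lambda^{-2})\,\mathcal E(f)+Ch^c\,\mathcal B(f), \tag{15}$$

$$\mathcal B_n(f^\flat)=(1+O(h^c))\,\mathcal B(f)+\frac{\pi^{-q/2}}{N}\int(f^\flat)^2d\mu_n. \tag{16}$$

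On the fixed finite-dimensional space $\mathcal F_J$ we have $\mathcal E(f)\le C\|f\|^2\le C'\mathcal B(f)$. By polarization and (14), it suffices to estimate the two graph forms on finitely many fixed functions $f$, with additive error $O(h^c)$. Below, $K$ denotes exponents that depend only on $q$ and the $m_a$.

**Step 1: Regularity.** Each basis function $e_a$ or $\psi_j$ lies in $L^2(\mu)$ and solves an equation $\mathcal Df=\nu f$. Rescale the parametrization in Lemma 5.1(ii) to unit size. The equation is then uniformly elliptic with uniformly smooth coefficients. Interior estimates bound $f\circ\Psi$ and its first two derivatives by $C\varrho^{-K}$ on half the ball.

Hence $|f^\flat|+|\nabla f^\flat|\le C\tau^{-K}$, and for all $y,z\in Y^\circ$,

$$|f^\flat(z)-f^\flat(y)-\langle\nabla f^\flat(y),z-y\rangle|\le C\tau^{-K}|z-y|^2 .$$

If $t(y)\ge\tau^2/2$ and $|z-y|\le c\varrho(y)$, this is Taylor's theorem. If $t(y)<\tau^2/2$ and $|z-y|\le c\tau^2$, the left side vanishes. In the remaining cases $|z-y|\ge c\tau^K$, and the uniform bounds suffice.

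**Step 2: Means.** For $t(y)\ge\tau^2/2$, Step 1 and Lemma 5.1 give

$$\frac2\varepsilon\int k_\varepsilon(y,z)\big(f^\flat(z)-f^\flat(y)\big)^2d\mu(z)=p(y)|\nabla f^\flat(y)|^2+O(\tau^{-K}h).$$

For other $y$, the gradient is zero and the left side is smaller than any power of $h$. So $\mathcal E_n(f^\flat)$ has mean $(1-1/n)\big(\mathcal E(f^\flat)+O(\tau^{-K}h)\big)$. The off-diagonal part of $\mathcal B_n(f^\flat)$ has mean $(1-1/n)\mathcal B(f^\flat)$, and its diagonal part is the last term of (16). Note that $1/n\le C\Lambda h^q$.

**Step 3: Variances.** Both off-diagonal sums are U-statistics with kernels bounded by $C\tau^{-K}k_{2\varepsilon}$. Their variances are at most

$$C\tau^{-2K}\Big(\frac1n\int p_{2\varepsilon}^2\,d\mu+\frac{h^{-q}}{n^2}\int p_{2\varepsilon}\,d\mu\Big).$$

By (9), $\omega_\varepsilon(U_a)\le C\Lambda$ if $m_a=2$. If $m_a\ge3$, then $q=2$ and $\omega_\varepsilon(U_a)\le Ch^{2/m_a-1}$. Therefore $\int p_{2\varepsilon}d\mu\le Ch^{c_*-q/2}$, where $c_*=\min(1/4,2/\max_am_a)$.

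Since $p_{2\varepsilon}\le Ch^{-q/2}$, the variances are at most $C\tau^{-2K}h^{c_*}(N^{-1}+N^{-2})$. For small $\delta$ this is $O(h^{c_*/2})$. Chebyshev's inequality now proves (15) and (16).

The min–max principle and Lemma 5.3 give the upper bounds in (5) and (6).

We record one more estimate. On a high-probability event that does not depend on $\varepsilon$,

$$\int(f^\flat)^2d\mu_n\asymp\|f\|^2\qquad(f\in\mathcal F_J). \tag{17}$$

This follows from the law of large numbers. Indeed, $|f^\flat|\le|f|+\max_a|f(s_a)|$, and $f^\flat=f$ on a fixed compact set on which the basis functions are linearly independent in $L^2(\mu)$.

### 5.4 Lower Bounds by Interpolation

Put $\zeta=\sqrt{\log n/N}$. For later use, assume only that $\zeta\le C_1$, for an arbitrary constant $C_1$ on which the other constants may depend. We work on the event of Theorem 2.1, so all estimates hold simultaneously for these bandwidths.

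**Step 1: Concentration.** The function $z\mapsto e^{-|z-y|^2/s}$ is a mixture of indicators of balls, of total mass one. Its product with $\langle z-y,\theta\rangle^2/s$ is a mixture, of total mass two, of indicators of the sets $B(y,r)\cap\{\pm\langle z-y,\theta\rangle>r'\}$ with $0<r'<r$.

Integrate Theorem 2.1 over these mixtures, and use Cauchy–Schwarz and Lemma 5.1(i). For $s\in\{\varepsilon/2,\varepsilon\}$, all $y\in Y^\circ$ and all unit vectors $\theta$, this gives

$$|\hat p_s-p_s|(y)+\frac1s\Big|\int k_s(y,z)\langle z-y,\theta\rangle^2d(\mu_n-\mu)(z)\Big|\le C\zeta\,p_s(y). \tag{18}$$

We also have $\hat p_s\asymp p_s$, even if $C_1$ is large. To see this, take a large constant $r$. Then $\mu(B(y,rh))\ge cr^qC_1^{-2}\log n/n$, so Theorem 2.1 gives $\mu_n(B(y,rh))\ge\frac12\mu(B(y,rh))$.

**Step 2: The interpolant.** Given $f\in\mathbb R^n$, define

$$P_i(y)=\frac{k_{\varepsilon/2}(y,y_i)}{n\hat p_{\varepsilon/2}(y)},\qquad F=\sum_iP_if_i,\qquad Q=\sum_iP_i(f_i-F)^2 .$$

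The function $F$ is smooth on $\mathbb R^E$ and linear in $f$. Its derivative is $\partial_\theta F=\frac4\varepsilon\sum_iP_i\langle y_i-y,\theta\rangle(f_i-F)$, so

$$(\partial_\theta F)^2\le\frac{16}{\varepsilon^2}\,Q\sum_iP_i\langle y_i-y,\theta\rangle^2. \tag{19}$$

On $Y^\circ$, the last sum is at most $C\varepsilon\hat p_\varepsilon/\hat p_{\varepsilon/2}\le C\varepsilon$. If $\zeta$ is small, $y\in Y_\tau$ and $\theta$ is tangent, it equals $\frac\varepsilon4(1+O(\zeta+h^{7/8}))$ by (8) and (18).

Next, $Q=\frac12\sum_{i,j}P_iP_j(f_i-f_j)^2$. The parallelogram law turns this into

$$\frac4\varepsilon\,Q(y)\,\hat p_{\varepsilon/2}(y)^2=\frac2{\varepsilon n^2}\sum_{i,j}k_\varepsilon(y_i,y_j)(f_i-f_j)^2\;k_{\varepsilon/4}\Big(y,\frac{y_i+y_j}2\Big). \tag{20}$$

**Step 3: Energy.** For every $z\in\mathbb R^E$,

$$\int\frac{k_{\varepsilon/4}(y,z)}{p_\varepsilon(y)}\,d\mu(y)\le C,\qquad\int_{Y_\tau}k_{\varepsilon/4}(y,z)\,dV(y)\le1+Ch^{1/2}. \tag{21}$$

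For the first bound, tile $\mathbb R^E$ by cubes $Z$ of side $h$. On each cube $p_\varepsilon\ge ch^{-q}\mu(Z)$, and the Gaussian factors are summable over the cubes.

For the second, the points with $|y-z|>h^{7/8}$ contribute less than any power of $h$. If some $y_0\in Y_\tau$ lies within $h^{7/8}$ of $z$, use the parametrization $\Psi$ at $y_0$. The remaining points have $|w|\le Ch^{7/8}$, so

$$|\Psi(w)-z|^2=|y_0+w-z|^2+O(h^{5/2}),\qquad dV=(1+O(h^{3/4}))\,dw.$$

The integral of $k_{\varepsilon/4}(\cdot,z)$ over an affine $q$-plane is at most one. This proves (21).

Combining (19)–(21), we obtain

$$\int\Big(|\nabla F|^2+\frac Q\varepsilon\Big)d\omega_\varepsilon\le C\mathcal E_n(f), \tag{22}$$

and, when $\zeta$ is small,

$$\int_{Y_\tau}|\nabla F|^2d\omega\le(1+C\zeta+Ch^{1/2})\,\mathcal E_n(f). \tag{23}$$

On $\{t\le h\}$ we have $\hat p_{\varepsilon/2}\asymp h^{-q/2}$. Since $k_{\varepsilon/4}\le Ch^{-q}$, (19) and (20) give the pointwise bound $|\nabla F|^2\le C\mathcal E_n(f)$ there. Now apply (10) along rays with $w=(t^{m/2}+h)^{-1}$. Use (9) and (22) where $t\ge h$. Use the pointwise bound and $\int_0^hw\,dt\le1$ where $t\le h$. The result is

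$$\mathcal R(F)\le C\mathcal E_n(f). \tag{24}$$

**Step 4: Mass.** Let $\xi=\min(1,h/\varrho)$. Take the admissible weight $\tilde p=(1+C_0\xi)p_{\varepsilon/2}$, with $C_0$ large. By Lemma 5.1, $p_\varepsilon\le(1+C\xi)p_{\varepsilon/2}$.

Since $t$ is Lipschitz, $\xi\ge c\,\xi(z)$ on $B(z,h)$. This ball carries a fixed fraction of the integral defining $p_{\varepsilon/2}(z)$. Thus, for large $C_0$,

$$\int k_{\varepsilon/2}(y,z)\big(1+C_0\xi(y)\big)\,d\mu(y)\ge p_\varepsilon(z).$$

Set $z=y_i$, multiply by $f_i^2/n$, and sum over $i$. Using (18), the identity $\sum_iP_if_i^2=F^2+Q$, and (22), we get

$$\mathcal B_n(f)\le(1+C\zeta)\big(\mathcal B(F)+C\varepsilon\,\mathcal E_n(f)\big). \tag{25}$$

**Step 5: Comparison.** Under the hypotheses of Theorem 3.7, $\zeta\le(\log n)^{-2}\le C\Lambda^{-2}$. Also $\hat\lambda_k\le C$ by Section 5.3. For $f\in\operatorname{span}(\varphi_0,\dots,\varphi_k)$, the bounds (14) and (23)–(25) yield

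$$\mathcal E(F^\flat)\le(1+C\Lambda^{-2})\,\mathcal E_n(f),\qquad\mathcal B(F^\flat)\ge(1-C\Lambda^{-2})\,\mathcal B_n(f).$$

The linear map $f\mapsto F^\flat\in\mathcal H$ is therefore injective on this span. Hence the min–max value of the model with index $k$ is at most $(1+C\Lambda^{-2})\hat\lambda_k$. Lemma 5.3 gives the lower bounds in (5) and (6). ∎

## 6 Proofs of Theorem 3.8 and the Corollaries

We use an elementary perturbation bound. Let $W,W'$ be symmetric nonnegative matrices with unit diagonal. Suppose that $|W'_{ij}-W_{ij}|\le\eta W_{ij}+\eta'$ and $\eta+n\eta'\le1/2$. Then corresponding eigenvalues $l_k,l_k'$ of the unscaled random-walk Laplacians satisfy

$$|l_k'-l_k|\le C(\eta\,l_k+n\eta'). \tag{26}$$

Indeed, all degrees are at least one, so the denominator of the Rayleigh quotient dominates $\sum_if_i^2$ and changes by a relative amount at most $\eta+n\eta'$. The numerator changes by at most $\eta$ times itself plus $2n\eta'\sum_if_i^2$.

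### 6.1 All Bandwidths

The upper bound in Theorem 3.8 is Theorem 3.7 with $\varepsilon=n^{-1/q}$. For the lower bound we consider four ranges of $\varepsilon$. The constant $c_1\in(0,1]$ is fixed in Step 2.

**Step 1: $N\le1/\log n$.** Choose $\ell+1$ Lipschitz functions on $Y$, none identically zero, with disjoint supports in a compact set $A\subset Y^\circ$. With high probability, the diagonal terms give each of them $\mathcal B_n\ge c/N$ for every $\varepsilon$. Hence $\hat\lambda_\ell\le CZ(\varepsilon)$, where

$$Z(\varepsilon)=\frac1n\sum_{i\ne j,\ y_i\in A}e^{-|y_i-y_j|^2/(2\varepsilon)}.$$

The function $Z$ is nondecreasing, and $\mathbb EZ\le CN$. Markov's inequality at $N=1/\log n$ shows that, with high probability, $\hat\lambda_\ell\le\nu_1/2$ throughout this range.

**Step 2: $1/\log n\le N\le c_1\log n$.** Here $\Lambda\asymp\log n$. For $f=e+z\psi_1$ with $e\in\mathcal S$, (13) gives

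$$\mathcal E(f)\le\frac C\Lambda\mathcal B(e)+\nu_1z^2,\qquad\mathcal B(f)\ge\frac12\mathcal B(e)+\Big(1-\frac C\Lambda\Big)z^2 .$$

By (17), the diagonal term in (16) is at least $cz^2/N$. Therefore (15) and (16) imply

$$\hat\lambda_\ell\le\max\Big\{\frac C\Lambda,\ \frac{\nu_1(1+C\Lambda^{-2})}{1-C/\Lambda+c/N}\Big\}+Ch^c .$$

The constants do not depend on $c_1$. For small $c_1$ and large $n$, the right side is at most $\nu_1-2/\log n$.

Cover the range by a geometric grid of ratio $1+(\log n)^{-3}$. It has $O((\log n)^4)$ points, and (15)–(16) fail at each with probability $O(n^{-c})$. So with high probability the bound holds on the whole grid.

Between neighboring grid points, apply (26) with $\eta=C(\log n)^{-2}$ and $\eta'=n^{-10}$. These values follow by separating the pairs according to whether $|y_i-y_j|^2\le20\varepsilon\log n$. Since $1/\varepsilon\le(n\log n)^2$, we obtain $\hat\lambda_\ell\le\nu_1-1/\log n$ throughout the range.

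**Step 3: $N\ge c_1\log n$ and $\varepsilon\le\varepsilon_0$.** For a small constant $\varepsilon_0$, Section 5.4 applies with $C_1=c_1^{-1/2}$. Label the singular points so that $m_1=2$. Consider the vectors $f$ with $F(s_a)=0$ for $a=2,\dots,\ell$. They form a subspace of codimension at most $\ell-1$.

By (24), $\int_{U_a}F^2d\omega_\varepsilon\le C\mathcal E_n(f)$ for $a\ge2$. Since $\ell\ge2$, (11) and (22) give $\int_\Omega F^2d\mu\le C\mathcal E_n(f)$. Applying (24) on $\Omega\cap U_1$ then gives $F(s_1)^2\le C\mathcal E_n(f)$.

Because $\omega_\varepsilon(U_1)\le C\Lambda$, (24) and (25) imply $\mathcal B_n(f)\le C\Lambda\,\mathcal E_n(f)$. Hence $\hat\lambda_{\ell-1}\ge c/\Lambda\ge c'/\log n$, whereas $\lambda_{\ell-1}=0$.

**Step 4: $\varepsilon>\varepsilon_0$.** If $\varepsilon\le16/\nu_1$, all weights are bounded below by a positive constant, so $\hat\lambda_1\ge c$. If $\varepsilon>16/\nu_1$, then $\hat\lambda_\ell\le8/\varepsilon\le\nu_1/2$. ∎

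### 6.2 Eigenvectors

We prove Corollary 3.9, with the normalization $\mathcal B_n(\varphi_i)=1$.

**Step 1: Upper bound.** Let $P$ be the $\mathcal B_n$-orthogonal projection onto a $k$-dimensional subspace, and put $w_i=\mathcal B_n(P\varphi_i)$. The min–max values of $\mathcal E_n/\mathcal B_n$ on this subspace sum to

$$\sum_i\hat\lambda_iw_i\ge\sum_{i<k}\hat\lambda_i+(\hat\lambda_k-\hat\lambda_{k-1})\sum_{i\ge k}w_i .$$

Moreover, $2\sum_{i\ge k}w_i$ is the squared Hilbert–Schmidt distance from $P$ to the projection onto $\varphi_0,\dots,\varphi_{k-1}$.

Apply this to $\mathcal S^\flat$ and to $\mathcal F_1^\flat$. By Section 5, their min–max values exceed the corresponding $\hat\lambda_i$ by $O(\Lambda^{-2})$. The two gaps tend to $\nu_1$ and $\nu_2-\nu_1$. Subtracting the projections shows that $\varphi_\ell$ is within $O(1/\Lambda)$, in the $\mathcal B_n$ norm, of a unit vector $f^\flat\in\mathcal F_1^\flat$ orthogonal to $\mathcal S^\flat$.

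Write $f=e+z\psi_1$ and take $\tilde p=p_\varepsilon$. By (16) and (17), $\mathcal B(f)\to1$ and $\mathcal B(\Pi f)=O(\Lambda^{-4})$. Since $e=\Pi f-z\Pi\psi_1$, (13) gives $|z|\to1$, then $\mathcal B(e)\le C/\Lambda$, and then $\|e\|\le C/\Lambda$.

Finally, $\hat p_\varepsilon\ge c$, and $\|\psi_1-\psi_1^\flat\|_{L^2(\mu_n)}=O_P(\tau)$ by (14). Together with (17), these give $\|\varphi_\ell/z-\psi_1\|_{L^2(\mu_n)}\le C/\Lambda$.

**Step 2: Lower bound.** The function $\psi_1$ is not constant. So there is $g\in C_c^\infty(Y^\circ)$ with $\int g\,d\omega=0$ and $\int g\psi_1\,d\omega=1$. The vector

$$r=\hat p_\varepsilon\cdot\big(\tfrac4\varepsilon L_{RW}-\hat\lambda_\ell\big)g$$

is orthogonal to $\varphi_\ell$ in $L^2(\mu_n)$.

Near the support of $g$, both $Y$ and $p$ are smooth, so the Taylor expansion behind (1) applies [2, 3]. Conditionally on $y_i$, the $i$-th entry of $\hat p_\varepsilon\frac4\varepsilon L_{RW}g$ has mean $p\,\mathcal Dg+O(h)$ and variance $O(1/(N\varepsilon))$. That of $\hat p_\varepsilon g$ has mean $pg+O(h+1/N)$ and variance $O(1/N)$. Hence $r=p(\mathcal D-\hat\lambda_\ell)g+o_P(1/\Lambda)$ in $L^2(\mu_n)$.

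By Chebyshev's inequality, integration by parts and (6),

$$\int r\,d\mu_n=o_P(1/\Lambda),\qquad\int r\psi_1\,d\mu_n=-\frac{\beta_1}\Lambda+o_P(1/\Lambda).$$

The optimal coefficients $b,b'$ are bounded, by Step 1 and because $\psi_1$ is not constant. Pair $b\varphi_\ell+b'-\psi_1$ with $r$, whose norm is bounded. Since $\beta_1>0$, the lower bound follows. ∎

### 6.3 The Minimum Kernel

Part 1 of Corollary 3.10 is Theorem 3.8. For part 2, embed the smooth quotient $\mathcal M/\mathrm{SO}(3)$ isometrically in a Euclidean space by Nash's theorem, and use this embedding as a feature map. The operator (4) is then the limit operator of the minimum kernel in [1].

Sections 5.3 and 5.4 apply with no singular points, $\varrho=1$, $f^\flat=f$, and test spaces spanned by eigenfunctions of (4). The flattening losses $\Lambda^{-2}$ are absent, and admissible weights equal $p(1+O(h))$. The eigenvalue error for these features is therefore $O(\zeta+h^c)=O(n^{-c})$.

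Let $d$ be the geodesic distance on the quotient. The squared feature distance and the squared aligned distance are both comparable to $d^2$ and equal to $d^2+O(d^4)$ [1, Appendix C]. So (26) applies to the two weight matrices, with $\eta=C\varepsilon(\log n)^2$ and $\eta'=n^{-10}$. ∎

## 7 Conclusion

The three kernels of [1] share one pointwise rate, but their spectral sample complexities can differ exponentially once the features fail to embed the quotient. On an orbifold, every faithful smooth feature map traps the random walk at the singular set. For nondegenerate features with at least two isolated singular points, one of order two, the best eigenvalue error is of exact order $1/\log n$. This holds even for a full set of generators of the invariants.

The lower bound concerns the algorithm of [1]: a Gaussian kernel with one global bandwidth, unit diagonal and random-walk normalization. It is not a minimax bound over all estimators. It does not cover density normalization [2] or nonsmooth bilipschitz features [14], which are the natural remedies. The exact limiting spectrum for singular sets of positive dimension remains open.

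## Appendix A. Proof of Lemma 5.1

On compact subsets of $Y^\circ$, parts (i) and (ii) follow from faithfulness. For these parts we may therefore take $y=\phi(u)\in U_a$, with $m=m_a$.

**Step 1: Masses of balls.** Let $r$ be small and $C_2$ a large constant. If $t\le C_2r$, then (3) shows that the preimage of $B(y,r)$ lies in $\{|v|\le C\sqrt r\}$ and contains a ball of radius $c\sqrt r$ about $u$. Its mass is of order $r^{q/2}$.

If $t>C_2r$, then up to $\Gamma$ the preimage has radial width of order $r/|u|$ and transverse width of order $\min(|u|,r|u|^{1-m})$. Its mass is of order $(r/|u|)\min(|u|,r|u|^{1-m})^{q-1}$.

Since $m=2$ or $q=2$, both cases read

$$\frac{\mu(B(y,r))}{r^q}\asymp\frac{(t+r)^{1-q/2}}{t^{m/2}+r}.$$

The right side is nonincreasing in $r$. Summing over dyadic annuli gives the estimates for $p_s$, and letting $r\to0$ gives the estimate for $p$. This proves (i).

**Step 2: Parametrization.** Put $\sigma=|u|^{m-1}$, so that $\varrho=\sigma^2$. By (3), all singular values of $T=D\phi(u)$ are at least $c\sigma$. Define $\Psi(w)=\phi(u+T^{-1}w)$ for $w\in T_yY^\circ$ with $|w|\le c\varrho$. For small $c$, the displacement $T^{-1}w$ is a small fraction of $|u|$, so $\Psi$ is injective.

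For $k\ge2$ we have $|D^k\Psi|\le C_k\sigma^{-k}\le C_k\varrho^{1-k}$. The function $p\circ\Psi$ is a constant multiple of $\rho(u+T^{-1}w)/\operatorname{Jac}\Psi(w)$, which gives the bounds on its logarithm.

If $|\phi(v)-y|\le c'\varrho$, then (3) provides a representative $v$ with $|v-u|\le Cc'\sigma$. It satisfies $|T(v-u)|\le|\phi(v)-y|+C|v-u|^2\le Cc'\varrho$. For small $c'$, the point $\phi(v)$ thus lies in the image of $\Psi$. This proves (ii).

**Step 3: Gaussian moments.** If $\sqrt s\ge\varrho$, then (iii) follows from $p_{2s}\le Cp$. Otherwise, the points outside $B(y,c'\varrho)$ contribute at most $Ce^{-c\varrho^2/s}p_{2s}(y)$ to either quantity. Inside this ball, (ii) gives

$$\Psi(w)-y=w+O(|w|^2/\varrho),\qquad d\mu=p(y)\big(1+O(|w|/\varrho)\big)\,dw,$$

$$e^{-|\Psi(w)-y|^2/s}=e^{-|w|^2/s}+O\Big(\frac{|w|^3}{s\varrho}\,e^{-|w|^2/(2s)}\Big).$$

The Euclidean Gaussian moments now give (iii).

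**Step 4: Logarithmic mass.** For $m=2$, the map $\phi$ is even. Hence $\operatorname{Jac}\phi(u)=|u|^q\big(J(u/|u|)+O(|u|^2)\big)$, where $J$ is the Jacobian of its quadratic part. By (3), $J\ge c$ on the unit sphere. Since $p=2\rho/\operatorname{Jac}\phi$,

$$\omega(U_a\cap\{t>r\})=\int_{r<|u|^2<t_0}\frac{2\rho(u)^2}{\operatorname{Jac}\phi(u)}\,du=\rho(0)^2\Big(\int_{\mathbb S^{q-1}}\frac{d\theta}{J(\theta)}\Big)\log\frac1r+O(1).$$

Because $t\asymp|y-s_a|$, this proves (iv). ∎

## Appendix B. Proof of Lemma 5.3

**Step 1: Masses.** Write $d\tilde\omega=\tilde p\,d\mu$, $M_a=\tilde\omega(U_a)$ and $\xi=\min(1,h/\varrho)$. Admissibility gives $|\tilde p/p-1|\le C\xi$, and the definition of $\varrho$ gives $t\xi\le Ch^c$. With (12), this proves the last estimate in (13).

If $m_a=2$, then (9) shows that $\tilde\omega(U_a\cap\{t\le h\})$ and $\int_{U_a\cap\{t>h\}}\xi\,d\omega$ are bounded. By Lemma 5.1(iv),

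$$M_a=\kappa_a\Lambda+O(1).$$

In this case we also have $\int_{U_a}t\,d\omega<\infty$.

If $m_a=m\ge3$, then (9) gives $M_a\asymp h^{2/m-1}$. Splitting at $t=h^{1/m}$ gives $\int_{U_a}t^2d\tilde\omega\le Ch^cM_a$.

**Step 2: Matrix elements.** Write $e_a=\mathbf 1_{U_a}+r_a$. By (12), $r_a/t\in L^2(\omega)$. For any $g$,

$$|\mathcal B(\mathbf 1_{U_a},g)|\le C\|g/t\|_{L^2(\omega)}\Big(\int_{U_a}t^2d\tilde\omega\Big)^{1/2}.$$

If $m_a=2$, then $te_a\in L^2(\omega)$. So $R_a(g)=\kappa_a^{-1/2}\int e_ag\,d\omega$ is a bounded functional on $\mathcal H_0$. Also $\|t\xi e_a\|_{L^2(\omega)}\le Ch^c$, because $t^2\xi^2\le ht$ on $U_a$. Consequently $\mathcal B(e_a,g)=\int e_ag\,d\omega+O(h^c)\mathcal E(g)^{1/2}$ for $g\in\mathcal H_0$. If $m_a\ge3$, put $R_a=0$.

For $\bar e_a=e_a/\sqrt{M_a}$ and $g\in\mathcal H_0$, these bounds and Step 1 give

$$\mathcal B(\bar e_a,\bar e_b)=\delta_{ab}+O(\Lambda^{-1}),\qquad\mathcal E(\bar e_a,\bar e_b)=\frac{\mathcal E(e_a,e_b)}{\Lambda\sqrt{\kappa_a\kappa_b}}+O(\Lambda^{-2}),$$

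$$\mathcal B(\bar e_a,g)=\Lambda^{-1/2}R_a(g)+O(\Lambda^{-3/2})\,\mathcal E(g)^{1/2}.$$

Thus the min–max values on $\mathcal S$ are $\alpha_k/\Lambda+O(\Lambda^{-2})$, and

$$\mathcal B(\Pi g)=\frac1\Lambda\sum_aR_a(g)^2+O(\Lambda^{-2})\,\mathcal E(g).$$

Since every $M_a\ge c\Lambda$, the rest of (13) follows. In particular, $\mathcal E(\Pi g)\le C\Lambda^{-2}\mathcal E(g)$.

**Step 3: Decoupling.** Every $f\in\mathcal H$ is uniquely of the form $e+g-\Pi g$ with $e\in\mathcal S$ and $g\in\mathcal H_0$. With $\mathcal B'(g)=\mathcal B(g)-\mathcal B(\Pi g)$, we have

$$\mathcal B(f)=\mathcal B(e)+\mathcal B'(g),\qquad\mathcal E(f)=\mathcal E(e-\Pi g)+\mathcal E(g),$$

$$\mathcal B'(g)=\int g^2d\omega-\frac1\Lambda\sum_aR_a(g)^2+O(\Lambda^{-2})\,\mathcal E(g).$$

On the Hilbert space $(\mathcal H_0,\mathcal E)$, the form $\int g^2d\omega$ is represented by a compact self-adjoint operator. Its eigenvalues are $1/\nu_j$, with unit eigenvectors $\psi_j/\sqrt{\nu_j}$. The form $\mathcal B'$ perturbs this operator by $O(1/\Lambda)$ in norm. Hence the min–max values $\nu_j'$ of $\mathcal E/\mathcal B'$ equal $\nu_j+O(1/\Lambda)$. For simple $\nu_j$, first-order perturbation theory gives

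$$\nu_j'=\nu_j+\frac{\nu_j}\Lambda\sum_aR_a(\psi_j)^2+O(\Lambda^{-2})=\nu_j+\frac{\beta_j}\Lambda+O(\Lambda^{-2}).$$

By Step 2, $\mathcal E(f)=(1+O(\Lambda^{-1}))(\mathcal E(e)+\mathcal E(g))$. The first $\ell$ min–max values on $\mathcal H$ are therefore $\alpha_k/\Lambda+O(\Lambda^{-2})$. We also have

$$\mathcal E(g)\le\mathcal E(f)\le2\mathcal E(e)+(1+C\Lambda^{-2})\,\mathcal E(g).$$

Both outer forms decouple $e$ from $g$, and the $\ell$ values that they contribute on $\mathcal S$ are $O(1/\Lambda)$. So the min–max value of index $\ell-1+j$ is $(1+O(\Lambda^{-2}))\nu_j'$.

Replacing $\mathcal H_0$ by $\operatorname{span}(\psi_1,\dots,\psi_J)$ throughout proves the statement for $\mathcal F_J$. ∎
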